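# A Note on the Number of Rounds Needed to Exploit Stale State Information in Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies symmetric broadcast channels with state known at the receivers when transmission takes place in $b$ rounds of predetermined lengths and the transmitter learns the past states only between rounds. For two-receiver linear deterministic channels whose outputs jointly determine the input, we find the symmetric capacity for every $b$. It is at least a fraction $(6b-3)/(6b-2)$ of the symmetric capacity with unlimited rounds, and one channel attains this fraction for all $b$. We then consider two-receiver deterministic channels that satisfy a balance condition, which holds for all three examples of Kim, Chia, and El Gamal. For these channels we characterize when their time-sharing scheme is optimal, and we show that no finite number of rounds achieves the symmetric capacity of their Blackwell channel with state. Finally, for $K$ exchangeable receivers and $b\le\ln K$, we show that the gain over time division is at most $eK^{1-1/b}/b$. This bound is tight within a factor of $e$ for the Maddah-Ali–Tse finite field channel as the field size grows. In that limit, on the order of $\ln K$ rounds are necessary and sufficient for a constant fraction of the symmetric capacity, whereas the Maddah-Ali–Tse scheme uses $K$.

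## I. Introduction

Past states of a memoryless broadcast channel tell the encoder what each receiver has overheard, and this can increase capacity. The standard model gives the encoder the state after every transmission. A coding scheme, however, must wait for feedback each time it acts on new state information, so it matters how often it does so. We call a stretch of transmissions during which the encoder learns nothing new a *round*.

Georgiadis and Tassiulas [3] and Maddah-Ali and Tse [2] showed that two rounds achieve the symmetric capacity of the two-receiver erasure and finite field channels. New messages are sent in the first round and a common refinement in the second. For $K$ receivers, the Maddah-Ali–Tse (MAT) scheme takes $K$ rounds and gains a factor of about $K/\ln K$ over time division. If it is stopped in round $b$ and the remaining symbols are broadcast, the gain is at most $b$. Other multi-phase schemes appear in [5]–[8].

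Kim, Chia, and El Gamal [1] identified the two-receiver MAT scheme as a *time-sharing* special case of the block Markov scheme of Shayevitz and Wigger [4]. They showed that a superposition coding special case does better on a Blackwell channel with state, and asked for which channels time sharing is optimal. Their two schemes also differ in the number of rounds: time sharing needs two, while the superposition rate is a limit as this number grows. The degraded upper bound used in [1], [2] holds for any number of rounds, so it cannot show that many are needed. Work on limited feedback such as [9], [10] restricts the accuracy or timeliness of the state information. We are not aware of an earlier converse that quantifies the role of the number of rounds.

In this paper, we bound how far these results can be improved by arbitrary codes with $b$ rounds.

- For symmetric full-rank linear channels with two receivers, we determine the symmetric capacity for every $b$. The worst-case relative loss is exactly $1/(6b-2)$, so the loss of order $1/b$ in block Markov coding cannot in general be removed.
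- For balanced symmetric deterministic channels with two receivers, we answer the question in [1] about time sharing. The same argument shows that the Blackwell channel with state needs unboundedly many rounds.
- For $K$ exchangeable receivers and $b\le \ln K$, we show that the largest possible gain over time division is between $K^{1-1/b}/b$ and $eK^{1-1/b}/b$. In particular, over large fields a single state report gives a gain of order $\sqrt K$ on the finite field channel, where the truncated MAT scheme gives at most 2.

Our converses use the fact that, within one round, the channel of any set of receivers can be replaced by that of any other set of the same size. Our schemes build on premixing [2], [8], coded caching [13], and the alignment scheme of Yao and Jafar [14].

Section II introduces the model. Sections III, IV, and V establish the three results in the order listed. The two longest proofs are in the appendices.

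## II. Definitions

A $K$-receiver DM-BC with random state has finite alphabets, an i.i.d. state $S\sim p(s)$ with $p(s)>0$, and a conditional pmf $p(y_1,\dots,y_K|x,s)$. The messages $M_1,\dots,M_K$ are independent and uniform, each of rate $R$. Decoder $k$ estimates $M_k$ from $(Y_k^n,S^n)$. The outputs are not fed back, so achievable rates depend only on the marginals $p(y_k|x,s)$. We therefore take the outputs to be conditionally independent given $(X,S)$.

**Definition 1** ($b$-round code). A $b$-round code divides $[1:n]$ into $b$ consecutive, possibly empty, intervals of fixed lengths $nt_1,\dots,nt_b$. The inputs in round $j$ are functions of the messages and the states in rounds $1,\dots,j-1$. The supremum of the rates $R$ achievable by such codes with vanishing probability of error is denoted by $C^{(b)}$. The corresponding supremum with strictly causal state at the encoder is $C_{\rm sym}$.

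**Definition 2** (Symmetric channel). The channel is symmetric, or has exchangeable receivers, if the output alphabets coincide and for every permutation $\sigma$ of $[1:K]$ there is a bijection $\pi$ of the states such that $p(s)=p(\pi(s))$ and
$$p_{Y_k|X,S}(y|x,s)=p_{Y_{\sigma(k)}|X,S}(y|x,\pi(s)),\qquad k\in[1:K-1].$$
It is deterministic if $Y_k=y_k(X,S)$ for all $k$.

For $K=2$ these are the definitions in [1]. All channels below are symmetric and have $C_1=\max_{p(x)}I(X;Y_1|S)>0$. A common message can be sent in one round at any rate below $C_1$, and time division achieves $C_1/K$.

**Remark 1.** Many copies of a $b$-round encoder can be run in parallel in $b$ rounds. Hence, if such an encoder with independent data $M_1,\dots,M_K$ satisfies $I(M_k;Y_k^n|S^n)\ge nR$ for all $k$, independent random outer codes give $C^{(b)}\ge R$. Public randomness may be used, since it can be fixed afterwards. Every code of length $n$ is an $n$-round code, so it also follows that $C^{(b)}\to C_{\rm sym}$ as $b\to\infty$.

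Let the superscript $[j]$ denote the first $j$ rounds. We measure the progress of a code by
$$G_j(m)=\frac1n\operatorname*{avg}_{k\in\mathcal A,\ |\mathcal A|=m} I\big(M_k;\,M_{\mathcal A\setminus\{k\}},Y_{\mathcal A}^{[j]},S^{[j]}\big),$$
where the average is over all such pairs $(k,\mathcal A)$. This quantity is nondecreasing in $m$ and at most $R$, and $G_0(m)=0$. By Fano's inequality, $G_b(1)\ge R-\epsilon_n$ with $\epsilon_n\to0$.

**Lemma 1.** Let $\mathbf X$ be the input sequence in round $j$. Let $\tilde{\mathbf Y}_1,\dots,\tilde{\mathbf Y}_K$ and $\tilde{\mathbf S}$ be the outputs and states when $\mathbf X$ is also sent over an independent copy of the channel. For any set $\mathcal A$ of $\ell$ receivers, the outputs of $\mathcal A$ and the states in round $j$ can, after a one-to-one relabeling, be replaced by $(\tilde{\mathbf Y}_1,\dots,\tilde{\mathbf Y}_\ell,\tilde{\mathbf S})$ without changing their joint distribution with the messages and the variables of earlier rounds.

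*Proof.* The sequence $\mathbf X$ is a function of the messages and earlier states. Given these and the earlier outputs, the channel acts on $\mathbf X$ in round $j$ without feedback. For $\ell<K$, apply Definition 2 to each symbol with $\sigma([1:\ell])=\mathcal A$. For $\ell=K$ no relabeling is needed. ∎

## III. Symmetric Capacity of Linear Channels with $b$ Rounds

In this section $K=2$ and logarithms are to the base $q$.

**Definition 3** (Full-rank linear channel). The channel is full-rank linear if $X\in\mathbb F_q^d$, $Y_k=\mathsf H_k(S)X$, and $\ker\mathsf H_1(s)\cap\ker\mathsf H_2(s)=\{0\}$ for every $s$.

We take $q$ to be prime, since a linear channel is also linear over the prime subfield. For a subspace $V$, let $a(V)=\mathsf E[\dim\mathsf H_1(S)V]$, so that $C_1=a(\mathbb F_q^d)$. Let $F$ be the least concave function on $[0,C_1]$ with $F(a(V))\ge\dim V$ for all $V$. Its structure follows from the usual Harder–Narasimhan argument.

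**Lemma 2.** There are subspaces $\{0\}=V_0\subset\dots\subset V_r=\mathbb F_q^d$ such that the graph of $F$ is the polygonal line with vertices $(a(V_i),\dim V_i)$. Its slopes satisfy $2\ge\lambda_1>\dots>\lambda_r\ge1$.

*Proof.* The endpoints and the bounds on the slopes follow from $\dim V\le2a(V)$ and $d-\dim V\ge C_1-a(V)$. Let $V$ and $V'$ attain two vertices, with $a(V)<a(V')$. Choose $\mu>\mu'>0$ such that these vertices are the only points maximizing $\dim-\mu a$ and $\dim-\mu'a$, respectively. Since $a$ is monotone and submodular,
$$\mu\,[a(V)-a(V\cap V')]\ge\mu'\,[a(V+V')-a(V')].$$
Replacing $(V,V')$ by $(V\cap V',V+V')$ therefore does not decrease the sum of the two objectives. Thus $V\cap V'$ attains the same vertex as $V$, which gives $V\subset V'$. ∎

**Theorem 1.** For a symmetric full-rank linear channel with two receivers,
$$C^{(b)}=\max\ \min_{j\in[1:b]}R_j,$$
where
$$2R_j=\sum_{i<j}t_i\big(F(u_i)+F(v_i)\big)+t_j(v_j-u_j)+\sum_{i>j}t_i(2C_1-u_i-v_i),\tag{1}$$
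and the maximum is over $t_i\ge0$ with $\sum_it_i=1$ and $0\le u_i\le v_i\le C_1$.

The converse, which covers nonlinear codes, is in Appendix A. The scheme combines the MAT refinement with premixing of the two messages [2], [8]. Its refinement step is an instance of two-user linear computation broadcast [16].

*Proof of achievability.* First let $u=a(V)$ and $v=a(V')$ for subspaces $V\subseteq V'$ from Lemma 2. The encoder sends
$$X=X_0+E_1+E_2,$$
where $X_0$ is a symbol of a codeword carrying a common message and $E_k$ is new data for receiver $k$. The pair $(E_1,E_2)$ is uniform on $V'\times V$ in half of the transmissions and on $V\times V'$ in the other half. The output $Y_k$ modulo $\mathsf H_k(S)V'$ does not depend on the new data. Both receivers can thus decode the common message at any rate below $C_1-v$ and obtain $Y_k'=\mathsf H_k(S)(E_1+E_2)$.

Consider a transmission in the first half. From $Y_1'$ modulo $\mathsf H_1V$, receiver 1 learns $\dim\mathsf H_1V'-\dim\mathsf H_1V$ independent linear forms in $E_1$, all of which vanish on $V$. Extend them by forms of *type I* to a basis of the forms on $V'$ that vanish on $V$. Extend further by forms of *type II* to a basis of all forms on $V'$. There are $\dim V$ forms of type II, and their restrictions to $V$ are independent.

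By the full-rank condition, each form $\phi$ equals $\psi_1\mathsf H_1+\psi_2\mathsf H_2$ on $V'$ for some linear forms $\psi_1,\psi_2$. After the round, the encoder computes
$$Z_\phi=\phi(E_1)-\psi_1(Y_1')=\psi_2(Y_2')-\phi(E_2).$$
For type II, the symbol $Z_\phi$ gives $\phi(E_k)$ to receiver $k$, and we use it as a refinement symbol. For type I, it gives $\phi(E_1)$ to receiver 1 and is already known to receiver 2. We add it to a type I symbol from the second half, where the roles are reversed, to obtain one refinement symbol. Every refinement symbol therefore gives each receiver one new independent form in its own data.

By the law of large numbers, each receiver directly obtains $(v-u)/2$ forms per transmission, and the number of refinement symbols per transmission is
$$F(u)+\tfrac12\big(F(v)-F(u)-v+u\big)=\tfrac12\big(F(u)+F(v)-v+u\big).$$

The same counts hold for arbitrary $u\le v$ by time sharing within the round. Take one threshold $\xi$, uniform on $[0,1]$. Round each of $u,v$ to the right endpoint of its segment of $F$ if its relative position in that segment exceeds $\xi$, and to the left endpoint otherwise. This preserves their order and the means of $u,v,F(u),F(v)$.

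Use $(u_i,v_i)$ in round $i$, and let the common messages carry as many pending refinement symbols as possible. Put
$$g_i=\tfrac12t_i\big(F(u_i)+F(v_i)-v_i+u_i\big),\qquad c_i=t_i(C_1-v_i).$$
With high probability, $nw_j-o(n)$ refinement symbols are delivered in the first $j$ rounds, where $w_1=0$ and $w_j=\min\{w_{j-1}+c_j,\sum_{i<j}g_i\}$. Hence
$$w_b=\min_j\Big\{\sum_{i<j}g_i+\sum_{i>j}c_i\Big\}.$$
Adding the direct contribution $\sum_it_i(v_i-u_i)/2$ gives $\min_jR_j$. Each receiver thus recovers $n\min_jR_j-o(n)$ independent forms in its uniform data, and the choice of these forms depends only on $S^n$. Fano's inequality and Remark 1 complete the proof. ∎

We next compare $C^{(b)}$ with $C_{\rm sym}$ and with the time-sharing rate. By [1, Proposition 1 and Remark 2], the latter is achieved in two rounds on every symmetric deterministic channel with two receivers and equals
$$R_{\rm sym\text{-}ts}=\max_{p(x)}\frac{C_1H(Y_1,Y_2|S)}{2C_1+H(Y_2|Y_1,S)}.\tag{2}$$

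**Corollary 1.** For a symmetric full-rank linear channel with two receivers,
$$C^{(b)}\ge\frac{6b-3}{6b-2}\,C_{\rm sym}.\tag{3}$$
If $F$ is linear, then $R_{\rm sym\text{-}ts}=C_{\rm sym}$. Otherwise, $C^{(b)}<C_{\rm sym}$ for every $b$.

*Proof.* Let $a^*$ solve $F(a^*)=C_1-a^*$, and call the common value $C$. Since $F(a)\le2a$, we have $C\le2C_1/3$. For any choice of parameters in (1), let $\bar a=\sum_it_i(u_i+v_i)/2$, and let $f$ and $l$ be the first and last indices with $t_i>0$. Using $F(a)\ge a$ and Jensen's inequality,
$$R_f=C_1-\bar a-t_f(C_1-v_f),\qquad R_l\le\sum_it_i\frac{F(u_i)+F(v_i)}2-t_lu_l\le F(\bar a)-t_lu_l.\tag{4}$$
Thus $C^{(b)}\le C$.

For $b\ge2$, choose $(u_i,v_i)$ to be $(a^*,C_1)$ in the first round, $(0,0)$ in the last, and $(a^*,a^*)$ in the others. Let $t_i=t$ for $i<b$ and $t_b=tC/C_1$, so that $t\ge1/(b-1/3)$. Since $F(C_1)\ge F(a^*)+C_1-a^*=2C$, every $R_j$ is at least $(b-1/2)tC$. Hence $C^{(b)}\ge C(6b-3)/(6b-2)$. This also holds for $b=1$, because $C^{(1)}=C_1/2$. Letting $b\to\infty$ gives $C_{\rm sym}=C$, which proves (3).

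If $F$ is linear, then $C=C_1d/(C_1+d)$, which the uniform input attains in (2). Conversely, suppose that $C^{(b)}=C$. Then (4) forces $\bar a=a^*$, $v_f=C_1$, $u_l=0$, and equality in Jensen's inequality. The last condition concerns a distribution with mass at both $0$ and $C_1$, so $F$ is linear. ∎

**Example 1** (A shared bit and a switched bit). Let $X=(X',X'')\in\mathbb F_2^2$. Both receivers observe $X'$, and one of them, chosen by a fair coin $S$, also observes $X''$. Then $C_1=3/2$, $F(a)=\min\{2a,a+1/2\}$, and $C_{\rm sym}=1$. We show that
$$C^{(b)}=\frac{6b-3}{6b-2}\quad\text{for every }b,$$
so that (3) cannot be improved.

The case $b=1$ is immediate. For $b\ge2$, let $\delta=1/(6b-2)$. Average (1) with weight $1/2+\delta$ on $j=1$, weight $\delta$ on each $j$ with $1<j<b$, and the remaining weight on $j=b$. Let $x$ and $y$ be the total weights of the indices $j<i$ and $j\le i$, respectively. The coefficient of $t_i$ is
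$$\big[(1-y)F(u_i)-yu_i\big]+\big[(1-y)F(v_i)+(y-2x)v_i\big]+3x.$$
For $i<b$ we have $1/2\le y\le2/3$. Comparing slopes gives the following maxima.

- For $i=1$, the maximum is $3-2y$, at $(u_i,v_i)=(1/2,3/2)$.
- For $1<i<b$, it is $2-2y+2x$, at $(1/2,1/2)$.
- For $i=b$, it is $3x$, at $(0,0)$.

All three equal $2-2\delta$. Hence $C^{(b)}\le1-\delta$, and (3) gives equality.

## IV. Optimality of the Time-Sharing Scheme

We now consider symmetric deterministic channels with two receivers that need not be linear. Rates are in bits. Let $p^*(y|s)$ be the output pmf that achieves $C_1$. The Kuhn–Tucker conditions for channel capacity state that
$$\mathsf E\big[-\log p^*(y_1(x,S)|S)\big]\le C_1\quad\text{for all }x,\tag{5}$$
with equality on the support of any capacity-achieving input pmf.

**Definition 4** (Balanced channel). The channel is balanced if (5) holds with equality for every $x$.

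A channel is balanced if some capacity-achieving input pmf has full support, or if $p^*(y|s)$ is uniform on the output alphabet. This covers all three examples in [1]. Define
$$\lambda=\sup_{p(x):\,H(Y_1|S)>0}\frac{H(Y_1,Y_2|S)}{H(Y_1|S)}.$$
The degraded upper bound [1], [2], [11] is
$$C_{\rm sym}\le\max_{p(u,x)}\min\{I(U;Y_2|S),\,H(Y_1,Y_2|U,S)\}.$$
With $a=H(Y_2|U,S)$, its two terms are at most $C_1-a$ and $\lambda a$. Therefore
$$C_{\rm sym}\le\frac{\lambda C_1}{1+\lambda}.\tag{6}$$

**Theorem 2.** Consider a balanced symmetric deterministic channel with two receivers.

1. If $C^{(b)}=C_{\rm sym}$ for some finite $b$, then (6) holds with equality.
2. The time-sharing scheme achieves $C_{\rm sym}$ if and only if some input pmf that achieves $C_1$ also attains $\lambda$.

*Proof.* For the first part, we convert the last round of a code into a common message and superimpose new messages on it. Suppose that $C^{(b)}=C_{\rm sym}$ with $b$ minimal and that (6) is strict. Choose $p(x)$ such that $\alpha=H(Y_1|S)>0$ and $\beta=H(Y_1,Y_2|S)$ satisfy
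$$C_{\rm sym}<\frac{\beta C_1}{\alpha+\beta}.\tag{7}$$
Take a sequence of reliable $b$-round codes with rates tending to $C_{\rm sym}$. We have $\liminf t_b>0$. This is clear for $b=1$. For $b>1$, if $t_b\to0$ along a subsequence, deleting the last round would cost each receiver only $o(n)$ in mutual information. Remark 1 would then give $C^{(b-1)}=C_{\rm sym}$.

Using a public random sequence $\tilde{\mathbf S}$, the encoder can compute the sequence $\tilde{\mathbf Y}_1$ of Lemma 1 for the last round. Either receiver can use it in place of its outputs in that round. Given $\mathbf X$, the variable $-\log p^*(\tilde{\mathbf Y}_1|\tilde{\mathbf S})$ is a sum of bounded independent terms with total mean $nt_bC_1$. Hence $\tilde{\mathbf Y}_1$ can be described, with vanishing probability of error, by a common message of $nt_bC_1+o(n)$ bits.

We send this message using one block of the superposition scheme of [1]. With probability $1-\eta$, let $X$ have a capacity-achieving pmf and let $U=X$. With probability $\eta$, let $X\sim p(x)$ and let $U$ be a new symbol. Then
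$$H(Y_k|U,S)=\eta\alpha,\qquad H(Y_1,Y_2|U,S)=\eta\beta.$$
Since the channel is balanced, $C_1-H(Y_1|S)$ equals the conditional relative entropy of the output pmf from $p^*$. This is $O(\eta^2)$, because (5) makes $p^*$ positive on all possible outputs. Thus $I(U;Y_k|S)=C_1-\eta\alpha-O(\eta^2)$.

Ignoring $o(n)$ terms, replace the last round by the following two rounds.

- The first has length $N=nt_bC_1/I(U;Y_1|S)$. A cloud center $U^N$ carries the common message. In the $k$th half, a satellite codeword carries $N\eta\beta/2$ new bits for receiver $k$. These bits can be decoded from the cloud center, the states, and both outputs in that half.
- In the second, the encoder takes Slepian–Wolf bin indices of the $Y_2$ outputs of the first half and the $Y_1$ outputs of the second half. Each index has $N\eta(\beta-\alpha)/2$ bits. It sends their modulo-two sum at rate $C_1$. Each receiver removes the index of its own outputs, recovers the outputs it lacks, and decodes its new bits.

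The code becomes longer by $N[\eta(\alpha+\beta)/2+O(\eta^2)]/C_1$ transmissions, and each receiver gains $N\eta\beta/2$ bits. By (7), the ratio of added bits to added transmissions exceeds $C_{\rm sym}$ for a small fixed $\eta$. Since $N/n$ is bounded away from zero, the new rate exceeds $C_{\rm sym}$, a contradiction.

For the second part, define $\alpha\le C_1$ and $\beta$ as above for an arbitrary input pmf with $\alpha>0$. The objective in (2) satisfies
$$\frac{C_1\beta}{2C_1+\beta-\alpha}\le\frac{C_1\beta}{\alpha+\beta}\le\frac{\lambda C_1}{1+\lambda},$$
with equality throughout exactly when $\alpha=C_1$ and $\beta=\lambda\alpha$. Sufficiency now follows from (6), and necessity follows from the first part with $b=2$. ∎

**Example 2** (Blackwell channel with state [1]). The inputs 0 and 1 reach both receivers unchanged. The input 2 produces $(Y_1,Y_2)=(0,1)$ or $(1,0)$ according to a fair coin $S$. Here $C_1=1$ and $p^*$ is uniform, so the channel is balanced. The uniform pmf on $\{0,2\}$ shows that $\lambda=2$. It is proved in [1, Example 3] that $C_{\rm sym}<2/3$. By Theorem 2, $C^{(b)}<C_{\rm sym}$ for every $b$.

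## V. Channels with Many Receivers

With many receivers, the number of rounds determines the order of the gain. The following bound does not require the channel to be deterministic. Let $h_K=1+1/2+\dots+1/K$.

**Theorem 3.** For every symmetric $K$-receiver DM-BC with random state and every $b\le\ln K$,
$$C^{(b)}\le\frac{e\,C_1}{b\,K^{1/b}}.\tag{8}$$

For $b=2$, the outputs of the first round play the role of caches, and (8) has the same order as the cut-set bound for coded caching [12].

*Proof.* Fix a round $j$ and use the notation of Lemma 1, with $\tilde{\mathbf Y}^\ell=(\tilde{\mathbf Y}_1,\dots,\tilde{\mathbf Y}_\ell)$. Let $\Pi=(k_1,\dots,k_K)$ be an independent uniform ordering of the receivers. Define
$$U_m=\big(\Pi,\,S^{[j-1]},\,(M_{k_i},Y_{k_i}^{[j-1]})_{i\le m}\big),\qquad \varphi(\ell,m)=\frac{I(\mathbf X;\tilde{\mathbf Y}^\ell|U_m,\tilde{\mathbf S})}{n\ell}.$$
Then $\varphi(1,0)\le t_jC_1$. Conditional independence of the outputs gives
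$$I(\mathbf X;\tilde{\mathbf Y}_{\ell+1}|\tilde{\mathbf Y}^{\ell},U_m,\tilde{\mathbf S})\le I(\mathbf X;\tilde{\mathbf Y}_{\ell+1}|\tilde{\mathbf Y}^{\ell-1},U_m,\tilde{\mathbf S}).$$
By symmetry, $\ell\varphi(\ell,m)$ is therefore concave in $\ell$, and so $\varphi(\ell,m)$ is nonincreasing in $\ell$.

For $\ell\le m$, apply Lemma 1 to $\mathcal A=\{k_1,\dots,k_{\ell-1},k_m\}$. Then add the messages and earlier outputs of receivers $k_\ell,\dots,k_{m-1}$ to the observation. We obtain
$$\begin{aligned}
nG_j(\ell)&\le I\big(M_{k_m};U_{m-1},Y_{k_m}^{[j-1]},\tilde{\mathbf Y}^\ell,\tilde{\mathbf S}\,\big|\,\Pi\big)\\
&=nG_{j-1}(m)+I\big(M_{k_m};\tilde{\mathbf Y}^\ell\,\big|\,U_{m-1},Y_{k_m}^{[j-1]},\tilde{\mathbf S}\big)\\
&\le nG_{j-1}(m)+I(U_m;\tilde{\mathbf Y}^\ell|U_{m-1},\tilde{\mathbf S})\\
&=nG_{j-1}(m)+n\ell\,[\varphi(\ell,m-1)-\varphi(\ell,m)].
\end{aligned}$$
The last step uses the Markov chain $U_m\to(\mathbf X,\tilde{\mathbf S})\to\tilde{\mathbf Y}^\ell$.

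Let $\ell(m)\in[1:m]$ be nondecreasing in $m$. Since $\varphi(\ell(m+1),m)\le\varphi(\ell(m),m)$, dividing by $n\ell(m)$ and summing gives
$$\sum_{m=1}^K\frac{G_j(\ell(m))-G_{j-1}(m)}{\ell(m)}\le t_jC_1.$$
Fix a real $L\ge1$ and take $\ell(m)=\lceil(m-\xi)/L\rceil$. Integrating over $\xi\in[0,1)$ and summing over $j$ yields
$$C_1\ge\int_0^K\frac{G_b(\lceil x/L\rceil)}{\lceil x/L\rceil}\,dx-\sum_{j=1}^{b-1}\int_0^K\frac{G_j(\lceil x\rceil)-G_j(\lceil x/L\rceil)}{\lceil x/L\rceil}\,dx.\tag{9}$$

Since $\lceil x/L\rceil\le1+x/L$, the first integral is at least $(R-\epsilon_n)L\ln(1+K/L)$. In the $j$th integral of the sum, the increment $G_j(m+1)-G_j(m)$ appears only for $m<x\le Lm$. Its weight is therefore at most $\int_m^{Lm}(L/x)\,dx=L\ln L$. The increments are nonnegative and add up to at most $R$, so each of these integrals is at most $RL\ln L$. Letting $n\to\infty$,
$$C_1\ge RL\,(\ln K-b\ln L).$$
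The choice $L=K^{1/b}/e\ge1$ gives (8). ∎

**Remark 2.** For $L=1$, the sum in (9) vanishes whatever the number of rounds. This recovers the bound $C_{\rm sym}\le C_1/h_K$, which was proved for degrees of freedom in [2].

We now show that the $K$-receiver versions of both MAT examples come within a constant factor of (8), the first for large fields and the second for small reception probabilities.

**Example 3** (Finite field channel). Let $(Y_1,\dots,Y_K)^{T}=\mathsf HX$ with $X\in\mathbb F_q^K$. The state $\mathsf H$ is uniform over the invertible $K\times K$ matrices, and $C_1=\log q$.

**Proposition 1.** For the finite field channel with any fixed $K\ge2$ and $b\ge1$,
$$\liminf_{q\to\infty}\frac{C^{(b)}}{C_1}\ge\frac1{2+b(K^{1/b}-1)}.$$

The proof is in Appendix B. For $2\le b\le\ln K$ the denominator is at most $bK^{1/b}$, so (8) is tight within a factor of $e$. Time division gives the same conclusion for $b=1$.

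As $b\to\infty$, the denominator tends to $2+\ln K$. Theorem 3, Remark 2, and Proposition 1 therefore describe the ratio $C^{(b)}/C_{\rm sym}$ when first $q\to\infty$ and then $K\to\infty$.

- It tends to 0 if $b/\ln K\to0$.
- It stays bounded away from 0 if $b/\ln K$ does.
- It tends to 1 if $b/\ln K\to\infty$.

**Example 4** (Broadcast erasure channel). Each receiver independently observes the input bit with probability $p$ and an erasure otherwise. The state is the erasure pattern, and $C_1=p$.

**Proposition 2.** For the broadcast erasure channel with $0<p\le1$ and $b\le\ln K$,
$$\frac{p}{bK^{1/b}+2pK}\le C^{(b)}\le\frac{(e+2)\,p}{bK^{1/b}+2pK}.$$

*Proof.* The upper bound combines (8) with $KC^{(b)}\le1$. For the lower bound, we apply the delivery step of decentralized coded caching [13] repeatedly to its own output.

Let $L=K^{1/b}\ge e$, and let each message have $N$ bits. At the start of round $j$, the encoder holds a list of at most $NK/L^{j-1}+o(N)$ bits. Each receiver needs at most $N$ of them, in positions determined by the past states. The initial list consists of the messages.

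In round $j<b$, send each bit of the list $r_j=\lceil L^j/(pK)\rceil$ times. Each receiver obtains it independently with probability $\rho=1-(1-p)^{r_j}$, and
$$\frac{1-\rho}{\rho}\le\frac1{pr_j}\le\frac K{L^j}.$$
For $k\in\mathcal A\subseteq[1:K]$, let $B_{k,\mathcal A}$ be the string of bits needed by $k$ and received by exactly $\mathcal A\setminus\{k\}$. The new list contains, for each nonempty $\mathcal A$, the modulo-two sum of the zero-padded strings $B_{k,\mathcal A}$, $k\in\mathcal A$. Receiver $k$ knows all the other summands, so it needs only the first $|B_{k,\mathcal A}|$ bits of this sum, and at most $N$ bits in total. With high probability, the length of the new list is at most
$$\sum_{\mathcal A\ne\emptyset}N\rho^{|\mathcal A|-1}(1-\rho)^{K-|\mathcal A|+1}+o(N)\le\frac{NK}{L^j}+o(N).$$

In round $b$, send the remaining $NL+o(N)$ bits as a common message at rate approaching $p$. Since $r_j\le L^j/(pK)+1$, the total length divided by $N$ is asymptotically at most $bL/p+K\sum_{j\ge0}L^{-j}\le bL/p+2K$. ∎

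## VI. Conclusion

We found the symmetric capacity with $b$ rounds for symmetric full-rank linear channels with two receivers. For these channels, either two rounds suffice or no finite number does. We characterized the optimality of the time-sharing scheme for balanced symmetric deterministic channels with two receivers, and showed that the Blackwell channel with state needs unboundedly many rounds. For $K$ exchangeable receivers and $b\le\ln K$, we determined the largest gain from stale state within a factor of $e$.

Several questions remain.

- How fast does $C^{(b)}$ converge for the Blackwell channel with state?
- Does (3) hold for every symmetric deterministic channel with two receivers? When is time sharing optimal for channels that are not balanced?
- What is the best constant in Theorem 3? Our proof of Proposition 1 needs very large fields and blocklengths. Can these be reduced?

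## Appendix A: Proof of the Converse for Theorem 1

Fix a round $j$ of length $N=nt_j>0$, and write $\tilde{\mathbf Y}=\tilde{\mathbf Y}_1$. For the subspaces in Lemma 2, let $\mathbf X_{(i)}$ be $\mathbf X$ modulo $V_i$, and let $\mathbf Y_{(i)}$ be $\tilde{\mathbf Y}$ modulo $\mathsf H_1(\tilde S)V_i$, both taken symbol by symbol.

The next lemma is a form of the discrete Brascamp–Lieb inequality [18]. We include a proof by the doubling method used in [19].

**Lemma 3.** If $(U,\mathbf X)$ is independent of $\tilde{\mathbf S}$, then
$$H(\mathbf X_{(i-1)}|\mathbf X_{(i)},U)\le\lambda_iH(\mathbf Y_{(i-1)}|\mathbf Y_{(i)},U,\tilde{\mathbf S}).$$

*Proof.* Let $\mathsf L_s$ be the map from $V_i/V_{i-1}$ to $\mathsf H_1(s)V_i/\mathsf H_1(s)V_{i-1}$ induced by $\mathsf H_1(s)$. For a random element $Z$ of $V_i/V_{i-1}$, define
$$\Phi(Z)=H(Z)-\lambda_i\sum_sp(s)H(\mathsf L_sZ).$$
If $Z$ is uniform on a subspace $V/V_{i-1}$, the concavity of $F$ gives
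$$\Phi(Z)=\dim V-\dim V_{i-1}-\lambda_i\big(a(V)-a(V_{i-1})\big)\le0.$$

Let $Z$ attain the maximum $\Phi^*$ of $\Phi$. By translation, we may assume $\mathsf P\{Z=0\}>0$. For an independent copy $Z'$,
$$2H(Z)=H(Z+Z')+H(Z|Z+Z'),$$
$$2H(\mathsf L_sZ)\ge H(\mathsf L_s(Z+Z'))+H(\mathsf L_sZ|Z+Z').$$
Hence $2\Phi^*\le\Phi(Z+Z')+\Phi^*$, so $Z+Z'$ is also a maximizer. Repeated doubling converges to the uniform distribution on the subgroup generated by the support of $Z$. This subgroup is a subspace because $q$ is prime. Therefore $\Phi^*\le0$.

Given $\mathbf X_{(i)}$, each symbol of $\mathbf X_{(i-1)}$ lies in a known coset of $V_i/V_{i-1}$. Indexing the transmissions by $\tau$ and applying $\Phi\le0$ to each conditional distribution,
$$\begin{aligned}
\lambda_iH(\mathbf Y_{(i-1)}|\mathbf Y_{(i)},U,\tilde{\mathbf S})
&\ge\lambda_i\sum_\tau H\big(Y_{(i-1),\tau}\,\big|\,\mathbf X_{(i)},X_{(i-1)}^{\tau-1},U,\tilde{\mathbf S}\big)\\
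&\ge\sum_\tau H\big(X_{(i-1),\tau}\,\big|\,\mathbf X_{(i)},X_{(i-1)}^{\tau-1},U\big).
\end{aligned}$$
The last sum is $H(\mathbf X_{(i-1)}|\mathbf X_{(i)},U)$. ∎

Let $T=(Y_1^{[j-1]},Y_2^{[j-1]},S^{[j-1]})$ and $U_k=(M_k,T)$. Define
$$\alpha=\frac1N\sum_{k=1}^2H(\tilde{\mathbf Y}|U_k,\tilde{\mathbf S}),\qquad\gamma=\frac1NI(M_1;M_2|T,\tilde{\mathbf Y},\tilde{\mathbf S}).$$
Set $u_j=\min\{\gamma,\alpha/2\}$ and $v_j=\alpha-u_j$, so that $0\le u_j\le v_j$. We show that $v_j\le C_1$ and
$$2G_j(1)\le2G_{j-1}(1)+t_j(2C_1-u_j-v_j),\tag{10}$$
$$2G_j(1)\le2G_{j-1}(2)+t_j(v_j-u_j),\tag{11}$$
$$2G_j(2)\le2G_{j-1}(2)+t_j\big(F(u_j)+F(v_j)\big).\tag{12}$$

*Proof of (10).* By Lemma 1, the information that receiver $k$ gains about $M_k$ in round $j$ is
$$I(M_k;\tilde{\mathbf Y}|Y_k^{[j-1]},S^{[j-1]},\tilde{\mathbf S})\le NC_1-H(\tilde{\mathbf Y}|U_k,\tilde{\mathbf S}).$$
Summing over $k$ gives (10).

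*Proof of (11).* The sequence $\tilde{\mathbf Y}$ is a function of $(M_1,M_2,T,\tilde{\mathbf S})$. By Lemma 1,
$$\begin{aligned}
I(M_1;Y_1^{[j]},S^{[j]})&\le I(M_1;T,\tilde{\mathbf Y},\tilde{\mathbf S})\\
&=I(M_1;M_2,T,\tilde{\mathbf Y},\tilde{\mathbf S})-N\gamma\\
&=I(M_1;M_2,T)+H(\tilde{\mathbf Y}|U_2,\tilde{\mathbf S})-N\gamma.
\end{aligned}$$
Add the corresponding inequality for receiver 2 and use $\alpha-2\gamma\le v_j-u_j$.

*Proof of (12).* Let $a_i=a(V_i)$ and
$$P_i=\frac1N\sum_{k=1}^2H(\tilde{\mathbf Y}|\mathbf Y_{(i)},U_k,\tilde{\mathbf S}).$$
Then $P_0=0$, $P_r=\alpha$, and $P_i\le\min\{2a_i,\alpha\}$. A third bound follows from a dependence balance identity in the manner of Hekstra and Willems [17]. With $\Xi=(T,\mathbf Y_{(i)},\tilde{\mathbf S})$,
$$\begin{aligned}
N\gamma=I(M_1;M_2|\Xi,\tilde{\mathbf Y})&=I(M_1;M_2|\Xi)+\sum_kH(\tilde{\mathbf Y}|M_k,\Xi)-H(\tilde{\mathbf Y}|\Xi)\\
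&\ge N(P_i-a_i).
\end{aligned}$$
We have $P_i\le a_i+\gamma$, and averaging the first two bounds gives $P_i\le a_i+\alpha/2$. Hence
$$P_i\le\min\{2a_i,\ a_i+u_j,\ u_j+v_j\}=\min\{a_i,u_j\}+\min\{a_i,v_j\}.$$
The case $i=r$ shows that $v_j\le C_1$.

Put $\lambda_{r+1}=0$, so that $F(a)=\sum_{i=1}^r(\lambda_i-\lambda_{i+1})\min\{a_i,a\}$. By the chain rule and Lemma 3,
$$\frac1N\sum_kH(\mathbf X|U_k)\le\sum_{i=1}^r\lambda_i(P_i-P_{i-1})=\sum_{i=1}^r(\lambda_i-\lambda_{i+1})P_i\le F(u_j)+F(v_j).$$
Since $2n\,(G_j(2)-G_{j-1}(2))\le\sum_kH(\mathbf X|U_k)$, this proves (12).

For an empty round, (10)–(12) hold with $u_j=v_j=0$. Now fix any $j$. Apply (12) to the rounds before $j$, (11) to round $j$, and (10) to the rounds after $j$. This gives $R-\epsilon_n\le G_b(1)\le R_j$ for every $j$, which establishes the converse. ∎

## Appendix B: Proof of Proposition 1

Each round but the last uses asymptotic interference alignment [15] to shorten the list of vectors that remain to be delivered. For a single step, the compression ratio is the one found by Yao and Jafar for generic linear computation broadcast [14]. We add an interpolation step that turns the compressed list into a new instance of the same problem, so that the construction can be iterated.

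Fix integers $1=m_1\le\dots\le m_b\le m_{b+1}=K$ and a multiple $D$ of $K!$. We maintain the following invariant outside a failure event. At the start of round $j$, the encoder holds $N_j$ vectors $x_i\in\mathbb F_q^K$, and there are public independent uniform $m_j\times K$ matrices $\mathsf W_{k,i}$. Receiver $k$ can recover its data from its earlier outputs and the values $\mathsf W_{k,i}x_i$, $i\in[1:N_j]$.

*Initialization.* Receiver $k$ has $N_1$ independent uniform data symbols $d_{k,i}$. The encoder finds $x_i$ by solving $\mathsf W_{k,i}x_i=d_{k,i}$, $k\in[1:K]$. We choose $N_1$ so that all groups below are complete.

*Encoding in round $j<b$.* Write $m=m_j$, $m'=m_{j+1}$, and $E=K^2m'$. Send each $x_i$ exactly $m'-m$ times. Receiver $k$ obtains $\mathsf H_{k,i}x_i$, where $\mathsf H_{k,i}$ consists of its $m'-m$ channel rows. Draw public independent uniform invertible $m'\times m'$ matrices $\mathsf A_{k,i}$, and define $\mathsf B_{k,i}$ by
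$$\mathsf A_{k,i}\mathsf B_{k,i}=\begin{bmatrix}\mathsf W_{k,i}\\ \mathsf H_{k,i}\end{bmatrix}.\tag{13}$$
Regard $\mathsf B_i=(\mathsf B_{1,i},\dots,\mathsf B_{K,i})$ as a point of $\mathbb F_q^E$, and write $\mathsf B_i^\alpha$ for the monomial in its coordinates with exponent vector $\alpha$.

Divide the vectors into groups of size $\nu=D^Em'/m$. For each group, draw $\nu'=(D+1)^E$ public independent uniform points $\mathsf W'_i=(\mathsf W'_{1,i},\dots,\mathsf W'_{K,i})\in\mathbb F_q^E$. After learning the states, the encoder finds $x_1',\dots,x'_{\nu'}\in\mathbb F_q^K$ from the square linear system
$$\sum_{i=1}^{\nu'}(\mathsf W'_i)^\alpha\,x_i'=\sum_{i=1}^{\nu}\mathsf B_i^\alpha\,x_i,\qquad\alpha\in[0:D]^E.\tag{14}$$
The vectors $x'_i$ and the $m'\times K$ matrices $\mathsf W'_{k,i}$ are those of round $j+1$. Thus
$$N_{j+1}=(1+1/D)^E\,\frac{m_j}{m_{j+1}}\,N_j.\tag{15}$$

*Decoding.* Multiplying a monomial by one coordinate raises one exponent by one. Hence (14) implies, for each $k$,
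$$\sum_{i=1}^{\nu'}(\mathsf W'_i)^\alpha\,\mathsf W'_{k,i}x_i'=\sum_{i=1}^{\nu}\mathsf B_i^\alpha\,z_i,\qquad\alpha\in[0:D-1]^E,\tag{16}$$
where $z_i=\mathsf B_{k,i}x_i\in\mathbb F_q^{m'}$.

Suppose that receiver $k$ learns all the $\mathsf W'_{k,i}x'_i$. It then has the $m'D^E=m\nu$ scalar equations (16) in the $z_i$. By (13), its outputs in round $j$ give $(m'-m)\nu$ more, namely $\bar{\mathsf A}_{k,i}z_i=\mathsf H_{k,i}x_i$, where $\bar{\mathsf A}_{k,i}$ consists of the last $m'-m$ rows of $\mathsf A_{k,i}$. Together these form a square system in $m'\nu$ unknowns. If it is nonsingular, the receiver finds the $z_i$ and then, by (13), the $\mathsf W_{k,i}x_i$. This preserves the invariant.

*The last round.* Send each of the $N_b$ vectors $K$ times. A receiver recovers a vector whenever its $K$ channel rows are independent.

*Probability of failure.* Declare a failure if any of the square systems above is singular. A square matrix formed by evaluating distinct monomials at points with separate indeterminate coordinates has a nonzero determinant over every field, because the terms in its permutation expansion are distinct monomials. This applies to (14).

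The determinant of the decoding system is a polynomial in the entries of the $\bar{\mathsf A}_{k,i}$ and $\mathsf B_i$. To see that it is nonzero, let $\bar{\mathsf A}_{k,i}$ select all coordinates of $z_i$ except those numbered $(i-1)m+1,\dots,im$ modulo $m'$. Each of the $m'$ coordinates then remains unknown for exactly $m\nu/m'=D^E$ indices $i$. The equations (16) split into $m'$ square monomial systems of the kind just described.

A uniform invertible matrix is within $O(1/q)$ of a uniform matrix in total variation. By (13), the collection of all $(\mathsf A_{k,i},\mathsf B_{k,i})$ in a round is therefore within $O(1/q)$ of uniform. The number and degrees of the determinants do not depend on $q$. By the Schwartz–Zippel lemma and the union bound, the probability of failure is $O(1/q)$. Failure depends only on the states and the public matrices, so each receiver obtains mutual information at least $(1-O(1/q))N_1\log q$ about its data.

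*Rate.* The code has length $n=\sum_{j<b}N_j(m_{j+1}-m_j)+KN_b$. By Remark 1, $\liminf_{q\to\infty}C^{(b)}/C_1\ge N_1/n$ for every $D$. By (15), as $D\to\infty$,
$$\frac n{N_1}\to1+\sum_{j=1}^b\frac{m_{j+1}-m_j}{m_j}.$$
Choose $m_j=\lceil L^{j-1}\rceil$ with $L=K^{1/b}$, and let $f(x)=L^{1-j}$ for $x\in[L^{j-1},L^j)$. This interval contains $m_{j+1}-m_j$ integers, and $f$ is nonincreasing. Therefore
$$\sum_{j=1}^b\frac{m_{j+1}-m_j}{m_j}\le\sum_{i=1}^{K-1}f(i)\le1+\int_1^Kf(x)\,dx=1+b(L-1),$$
which proves the proposition. ∎
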